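\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{Remark}{Remark}[section]
\newtheorem{Example}{Example}[section]

\newcommand{\ol}{\overline}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\OO}{\mathbb{O}}
\newcommand{\dom}{\mathrm{dom}(\mathcal{R})}
\newcommand{\hT}{\widehat{T}}

\title{A short proof of the existence theorem for extremal solutions
of the conjugate discrete-time Riccati equation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the conjugate discrete-time algebraic Riccati equation with Hermitian
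weights $H$ and $R$, where $R$ is nonsingular. A theorem of Chiang provides
extremal solutions when a Riccati inequality has a solution $X$ with
$R+B^H\ol{X}B$ definite of the matching sign, and some closed-loop matrix is
stable or anti-stable. We give a short, self-contained proof. An
order-reversing involution transforms the equation into another one with the
same $B$ and $R$, and all four cases of the theorem reduce to one monotone
iteration. The extra nonsingularity assumption made in the anti-stable cases
is not needed. The same identities show that $R+B^H\ol{X}B$ has the same inertia
at all Hermitian solutions, and that each of the extremal solutions so obtained
is the only almost stabilizing, or almost anti-stabilizing, solution.
\end{abstract}

\section{Introduction}\label{sec1}

Write $\HH_n$ for the set of $n\times n$ Hermitian matrices. Let
$A\in\mathbb{C}^{n\times n}$, $B\in\mathbb{C}^{n\times m}$, $H\in\HH_n$, and let
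$R\in\HH_m$ be nonsingular. Our subject is the conjugate discrete-time
algebraic Riccati equation (CDARE)
\begin{equation}\label{cdare}
\begin{split}
X=\cR(X)&:=H+A^H\ol{X}A-A^H\ol{X}BR_X^{-1}B^H\ol{X}A\\
        &\phantom{:}=H+A^H\ol{X}(I+G\ol{X})^{-1}A,
\end{split}
\end{equation}
where $G:=BR^{-1}B^H$ and $R_X:=R+B^H\ol{X}B$. The unknown ranges over the set
$\dom$ of all $X\in\HH_n$ for which $R_X$, or equivalently $I+G\ol{X}$, is
nonsingular. Equations of this type come from linear quadratic control of
antilinear systems $x_{k+1}=A\ol{x}_k+B\ol{u}_k$; see \cite{WZ}.

We use the notation of \cite{C}. The sets $\RR_\le$, $\RR_=$ and $\RR_\ge$
consist of the $X\in\dom$ with $X\le\cR(X)$, $X=\cR(X)$ and $X\ge\cR(X)$,
respectively. The closed-loop matrices are $T_X:=(I+G\ol{X})^{-1}A$ and
$\hT_X:=\ol{T_X}\,T_X$. With $\rho$ and $\mu$ the largest and the smallest
modulus of an eigenvalue, put
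\begin{align*}
\PP&:=\{X\in\HH_n \mid R_X>0\}, & \TT&:=\{X\in\dom \mid \rho(\hT_X)<1\},\\
\EE&:=\{X\in\HH_n \mid R_X<0\}, & \OO&:=\{X\in\dom \mid \mu(\hT_X)>1\}.
\end{align*}

For the ordinary discrete-time algebraic Riccati equation (DARE), the existence
of a maximal solution is a classical topic \cite{RV,LR}. Fan and Chiang
\cite{FC} (see also \cite{CF2}) proved that the CDARE has a maximal solution in
$\PP$ if $\RR_\le\cap\PP$ and $\TT$ are nonempty. Chiang
\cite[Theorem~3.1]{C} then obtained all four extremal solutions in
Table~\ref{tab}, assuming in the two cases involving $\OO$ that in addition
\begin{equation}\label{extra}
\ol{H_A}\in\dom,\qquad H_A:=A^{-H}HA^{-1}.
\end{equation}

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{c|l|l}
\hline
Case & Extremal solution & Assumptions\\
\hline
(1a) & $\mathbf{X_M}=\max(\RR_=\cap\PP)$ & $\RR_\le\cap\PP\ne\emptyset$, $\TT\ne\emptyset$\\
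(1b) & $\mathbf{X_m}=\min(\RR_=\cap\PP)$ & $\RR_\le\cap\PP\ne\emptyset$, $\OO\ne\emptyset$\\
(2a) & $\mathbf{Y_M}=\max(\RR_=\cap\EE)$ & $\RR_\ge\cap\EE\ne\emptyset$, $\OO\ne\emptyset$\\
(2b) & $\mathbf{Y_m}=\min(\RR_=\cap\EE)$ & $\RR_\ge\cap\EE\ne\emptyset$, $\TT\ne\emptyset$\\
\hline
\end{tabular}
\caption{The four extremal solutions and the assumptions used here.}\label{tab}
\end{table}

The proof in \cite{C} quotes (1a) from \cite{FC}. For (1b) it passes to a dual
equation satisfied by $-X$, the counterpart of the reverse DARE of
\cite{I,CF1}. The coefficients of that equation contain $(I+GH_A)^{-1}$, which
is the reason for \eqref{extra}. Its domain and its weight differ from those of
\eqref{cdare}, and the assumptions are transferred to it by a series of
Sherman--Morrison--Woodbury and Schur complement computations
\cite[Propositions~2.4 and~3.1]{C}. This dual equation can be undefined even
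though the minimal solution exists.

\begin{Example}\label{ex}
Let $n=m=1$, $A=2/5$, $B=R=1$ and $H=-4/25$. Then \eqref{cdare} reads
$x(1+x)=-4/25$. Its solutions $-1/5$ and $-4/5$ both lie in $\PP$, and
$T_{-4/5}=2$, so $\OO\ne\emptyset$. However, $1+GH_A=0$.
\end{Example}

Our proof replaces the substitution $X\mapsto-X$ by
\[
X\mapsto\cJ(X):=-X(I+\ol{G}X)^{-1}.
\]
This is an order-reversing involution of $\PP$ itself. It changes the
coefficients $(A,B,R,H)$ into $(\ol{A}^{-1},B,R,\ol{H_A})$, so the domain and
the weight stay fixed and the assumptions transfer in a few lines. Together
with a direct proof of (1a), this gives the whole theorem without
\eqref{extra} and without quoting any result on Riccati equations.

Several ingredients are known. Finding a minimal solution by reversing time
goes back at least to Willems \cite{W}. Lemma~\ref{lem1} is the conjugate form
of the standard difference formula for Riccati operators; compare \cite{dS} and
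\cite[Proposition~2.1]{C}. The iteration for (1a) is that of \cite{FC}, and our
argument follows the one given in \cite[Theorem~3.2]{CF1} for the DARE with
$R>0$ and $H\ge0$. The map $-\cJ$ has the form of the measurement update of the
Kalman filter \cite{AM}. Our contribution is to use $\cJ$ as the change of
variable.

Section~\ref{sec2} contains two lemmas, and Section~\ref{sec3} deduces the
existence theorem from them. Sections~\ref{sec4} and~\ref{sec5} are supplements
which that proof does not use: they apply the same lemmas to
\cite[Theorems~4.1 and~5.1]{C}. Section~\ref{sec6} has some closing comments.

\section{Preliminaries}\label{sec2}

We order $\HH_n$ by $X\le Y$ if $Y-X$ is positive semidefinite, and $\max$ and
$\min$ denote the greatest and the least element of a set. Entrywise conjugation
preserves this order, and bounded monotone sequences converge. If $X\in\PP$ and
$X\le Y$, then $R_Y\ge R_X>0$, so $Y\in\PP$.

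\subsection{A difference formula}

For $X\in\dom$ let $D_X:=(I+G\ol{X})^{-1}$. Thus
\[
T_X=D_XA,\qquad \cR(X)=H+A^H\ol{X}D_XA,\qquad \ol{\cJ(X)}=-\ol{X}D_X .
\]
From $(I+\ol{X}G)\ol{X}=\ol{X}(I+G\ol{X})$, $(I+G\ol{X})D_X=I$ and
$(I+G\ol{X})B=BR^{-1}R_X$ we get, in turn,
\begin{equation}\label{basic}
\ol{X}D_X=D_X^H\ol{X},\qquad D_X=I-G\ol{X}D_X,\qquad D_XB=BR_X^{-1}R .
\end{equation}
The first identity shows that $\cJ(X)$ is Hermitian.

\begin{Lemma}\label{lem1}
Let $X,Y\in\dom$ and $\Delta:=\ol{X}-\ol{Y}$. Then
\begin{equation}\label{diff}
\ol{X}D_X-\ol{Y}D_Y=D_Y^H\Delta D_X
=D_Y^H\bigl(\Delta-\Delta BR_X^{-1}B^H\Delta\bigr)D_Y .
\end{equation}
Consequently,
\begin{equation}\label{tangent}
\cR(X)\le\cR(Y)+T_Y^H(\ol{X}-\ol{Y})T_Y\qquad\text{if }X\in\PP .
\end{equation}
On $\PP$, the map $\cR$ preserves the order and $\cJ$ reverses it.
\end{Lemma}

\begin{proof}
By \eqref{basic}, the left side of \eqref{diff} equals
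\[
\ol{X}D_X-D_Y^H\ol{Y}
=D_Y^H\bigl[(I+\ol{Y}G)\ol{X}-\ol{Y}(I+G\ol{X})\bigr]D_X=D_Y^H\Delta D_X .
\]
For the second equality, substitute $D_X=D_Y-D_XG\Delta D_Y$ and
$D_XG=BR_X^{-1}B^H$. If $X\in\PP$, then \eqref{diff} gives
$\ol{X}D_X-\ol{Y}D_Y\le D_Y^H\Delta D_Y$, which implies \eqref{tangent}. If
also $X\le Y$, then $\Delta\le0$, so $\ol{X}D_X\le\ol{Y}D_Y$. Hence
$\cR(X)\le\cR(Y)$ and $\cJ(X)\ge\cJ(Y)$.
\end{proof}

\subsection{An auxiliary matrix equation}

For nonsingular $A$, consider the CDARE with coefficients
$(\ol{A}^{-1},B,R,\ol{H_A})$, namely
\begin{equation}\label{aux}
Y=\cR'(Y):=\ol{A}^{-H}\bigl(\ol{H}+\ol{Y}D_Y\bigr)\ol{A}^{-1}.
\end{equation}
A prime marks the objects belonging to \eqref{aux}. The domain, the set $\PP$
and the matrices $D_Y$ and $R_Y$ depend only on $B$ and $R$, so they need no
prime.

\begin{Lemma}\label{lem2}
The map $\cJ$ is an involution of $\dom$, and $\cJ(\PP)=\PP$. If $A$ is
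nonsingular, $X\in\dom$ and $Y=\cJ(X)$, then
\begin{equation}\label{dual}
\cR(X)-X=A^H\,\ol{\bigl(\cR'(Y)-Y\bigr)}\,A,
\qquad \rho(\hT'_Y)=1/\mu(\hT_X).
\end{equation}
\end{Lemma}

\begin{proof}
Let $X\in\dom$ and $Y=\cJ(X)$. By \eqref{basic},
$I+G\ol{Y}=I-G\ol{X}D_X=D_X$. Hence $Y\in\dom$, $D_Y=D_X^{-1}$ and
$\ol{Y}D_Y=-\ol{X}$, that is, $\cJ(Y)=X$. Moreover,
\[
R_Y=R-B^H\ol{X}D_XB=R-(R_X-R)R_X^{-1}R=RR_X^{-1}R
\]
(a similar computation occurs in the proof of \cite[Proposition~3.1]{C}).
Therefore $\cJ(\PP)=\PP$.

Now let $A$ be nonsingular. Then $A^H\ol{\cR'(Y)}A=H-X$ and
$A^H\ol{Y}A=H-\cR(X)$, and subtraction gives the first formula in \eqref{dual}.
The second holds because $T'_Y=(\ol{A}D_X)^{-1}$, and so
\[
(\hT'_Y)^{-1}=\ol{A}D_XA\ol{D_X}=\ol{D_X}^{\,-1}\,\hT_X\,\ol{D_X}. \qedhere
\]
\end{proof}

\section{Extremal solutions: $\mathbf{X_M}$, $\mathbf{X_m}$, $\mathbf{Y_M}$ and
$\mathbf{Y_m}$}\label{sec3}

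The following theorem contains \cite[Theorem~3.1]{C}.

\begin{Theorem}\label{main}
Let $H\in\HH_n$, and let $R\in\HH_m$ be nonsingular.
\begin{enumerate}
\item Suppose that $\RR_\le\cap\PP\ne\emptyset$.
\begin{enumerate}
\item[(1a)] If $\TT\ne\emptyset$, then $\RR_\le\cap\PP$ has a greatest element $\mathbf{X_M}$.
\item[(1b)] If $\OO\ne\emptyset$, then $\RR_\le\cap\PP$ has a least element $\mathbf{X_m}$.
\end{enumerate}
\item Suppose that $\RR_\ge\cap\EE\ne\emptyset$.
\begin{enumerate}
\item[(2a)] If $\OO\ne\emptyset$, then $\RR_\ge\cap\EE$ has a greatest element $\mathbf{Y_M}$.
\item[(2b)] If $\TT\ne\emptyset$, then $\RR_\ge\cap\EE$ has a least element $\mathbf{Y_m}$.
\end{enumerate}
\end{enumerate}
In each case this element solves \eqref{cdare}. It is therefore also the
greatest, or least, element of $\RR_=\cap\PP$ in part~1 and of $\RR_=\cap\EE$ in
part~2.
\end{Theorem}

\begin{proof}
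(1a) Fix $W\in\TT$ and define on $\HH_n$ the order-preserving maps
\[
\Theta(X):=T_W^H\ol{X}T_W,\qquad \cL(X):=\cR(W)+\Theta(X-W).
\]
The map $\Theta$ is real-linear and $\Theta^2(X)=\hT_W^HX\hT_W$, so
$\Theta^k\to0$. Hence the affine map $\cL$ has a unique fixed point $X_0$, and
$\cL^k(Z)\to X_0$ for every $Z\in\HH_n$.

Let $Z\in\RR_\le\cap\PP$. By \eqref{tangent}, $Z\le\cR(Z)\le\cL(Z)$, and
iterating $\cL$ gives $Z\le X_0$. Thus $X_0\in\PP$, and \eqref{tangent} gives
$\cR(X_0)\le\cL(X_0)=X_0$. Since $\cR$ preserves the order on $\PP$, induction
shows that the iterates $X_{k+1}:=\cR(X_k)$ are defined and satisfy
\[
Z\le\cR(Z)\le X_{k+1}\le X_k,\qquad k\ge0 .
\]
They converge to a matrix $\mathbf{X_M}\ge Z$. So $\mathbf{X_M}\in\PP$, and
$\mathbf{X_M}=\cR(\mathbf{X_M})$ by continuity. The sequence does not depend on
$Z$, and therefore $\mathbf{X_M}=\max(\RR_\le\cap\PP)$.

(1b) Fix $W\in\OO$. Then $\hT_W$ is nonsingular, and hence so is $A$. By
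Lemma~\ref{lem2},
\[
\cJ(W)\in\TT',\qquad \cJ(\RR_\le\cap\PP)=\RR'_\le\cap\PP,\qquad
\cJ(\RR_=)=\RR'_= .
\]
Case (1a) applied to \eqref{aux} shows that $\RR'_\le\cap\PP$ has a greatest
element $\mathbf{X}'_{\mathbf{M}}\in\RR'_=$. Since $\cJ$ is an order-reversing
involution of $\PP$, the solution $\mathbf{X_m}:=\cJ(\mathbf{X}'_{\mathbf{M}})$
is the least element of $\RR_\le\cap\PP$.

(2a), (2b) Replace $(R,H,X)$ by $(-R,-H,-X)$. This leaves $G\ol{X}$ and $T_X$
unchanged, changes the signs of $R_X$ and $\cR(X)-X$, and reverses the order.
It turns (2a) into (1b) and (2b) into (1a).
\end{proof}

\begin{Remark}
The proof is constructive. In each case one solves a linear equation
$X_0=\cL(X_0)$, runs a monotone fixed-point iteration, and undoes the
substitutions. In Example~\ref{ex}, equation \eqref{aux} is
$y=-1+\frac{25}{4}\,\frac{y}{1+y}$. Its maximal solution is $4$, and
$\cJ(4)=-4/5=\mathbf{X_m}$.
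\end{Remark}

\section{The inertia of the matrix $R_X$}\label{sec4}

In \cite[Theorem~4.1]{C}, under the assumption $H\in\dom$, the Popov function of
an associated DARE is used to show that if one solution lies in $\PP$ (or in
$\EE$), then all do. Formula \eqref{diff} and the familiar additivity of inertia
over a Schur complement give this directly, for every $H\in\HH_n$.

\begin{Theorem}\label{inertia}
The matrices $R_X$, $X\in\RR_=$, all have the same inertia. In particular,
$\RR_=\subseteq\PP$ if $\RR_=\cap\PP\ne\emptyset$, and $\RR_=\subseteq\EE$ if
$\RR_=\cap\EE\ne\emptyset$.
\end{Theorem}

\begin{proof}
Let $X,Y\in\RR_=$, $\Delta:=\ol{X}-\ol{Y}$ and
$S:=\Delta-\Delta BR_X^{-1}B^H\Delta$. Let $\nu$ count negative eigenvalues.
The matrix
\[
\begin{bmatrix}\Delta&\Delta B\\ B^H\Delta&R_X\end{bmatrix}
=\begin{bmatrix}I&B\\0&I\end{bmatrix}^H
\begin{bmatrix}\Delta&0\\0&R_Y\end{bmatrix}
\begin{bmatrix}I&B\\0&I\end{bmatrix}
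\]
is also congruent to $S\oplus R_X$, because $S$ is the Schur complement of
$R_X$. Thus $\nu(S)+\nu(R_X)=\nu(\Delta)+\nu(R_Y)$. By \eqref{diff},
$\ol{\Delta}=\cR(X)-\cR(Y)=T_Y^HST_Y$, so $\nu(\Delta)\le\nu(S)$. Hence
$\nu(R_X)\le\nu(R_Y)$, and equality holds by symmetry. Both matrices are
nonsingular, so their inertias agree.
\end{proof}

It follows that each solution found in Theorem~\ref{main} is extremal among
\emph{all} Hermitian solutions of \eqref{cdare}.

\section{Almost stabilizing and almost anti-stabilizing solutions}\label{sec5}

A solution $X\in\RR_=$ is \emph{almost stabilizing} if $\rho(\hT_X)\le1$, and
\emph{almost anti-stabilizing} if $\mu(\hT_X)\ge1$. The next result is
\cite[Theorem~5.1]{C}. We prove existence by the usual device of perturbing $H$,
and uniqueness by comparing determinants.

\begin{Theorem}\label{stab}
Under the assumptions of case (1a) or (2b) of Theorem~\ref{main}, the solution
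found there is the only almost stabilizing solution. Under those of case (1b) or
(2a), it is the only almost anti-stabilizing solution.
\end{Theorem}

\begin{proof}
By \eqref{dual} and the change of signs in the proof of Theorem~\ref{main}, it
suffices to treat (1a). Write $X:=\mathbf{X_M}$.

\emph{$X$ is almost stabilizing.} Replacing $H$ by $H+\varepsilon I$,
$\varepsilon>0$, does not affect $\PP$, $\TT$ or the closed-loop matrices, while
$\RR_\le$ grows with $\varepsilon$. So (1a) provides maximal solutions
$X_\varepsilon=\cR(X_\varepsilon)+\varepsilon I\ge X$, which decrease as
$\varepsilon\downarrow0$. Their limit is a solution of \eqref{cdare} that is at
least $X$, and hence equals $X$. Put $U:=X_\varepsilon-X\ge0$. By
\eqref{tangent},
$U\ge\varepsilon I+T_{X_\varepsilon}^H\ol{U}T_{X_\varepsilon}$. Using this twice
gives $U\ge\varepsilon I+\hT_{X_\varepsilon}^HU\hT_{X_\varepsilon}$. If
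$\hT_{X_\varepsilon}v=\lambda v$ with $v\ne0$, it follows that
$(1-|\lambda|^2)v^HUv>0$, so $|\lambda|<1$. Letting $\varepsilon\downarrow0$ we
obtain $\rho(\hT_X)\le1$.

\emph{Uniqueness.} Suppose that $Y\ne X$ is also an almost stabilizing solution.
By Theorem~\ref{inertia}, $Y\in\PP$, so $V:=X-Y\ge0$. Write $V=C^HC$, where $C$
has full row rank $r\ge1$. By \eqref{diff},
\begin{equation}\label{V}
C^HC=(\ol{C}T_Y)^H\,\ol{C}T_X=(\ol{C}T_Y)^H(I-K)\,\ol{C}T_Y,
\qquad K:=\ol{C}BR_X^{-1}(\ol{C}B)^H\ge0 .
\end{equation}
The first equality shows that the row space of $C$ lies in that of $\ol{C}T_Y$.
The latter matrix has $r$ rows, so $\ol{C}T_Y=NC$ for a nonsingular $r\times r$
matrix $N$. Then $C\hT_Y=\ol{N}NC$, so every eigenvalue of $\ol{N}N$ is an
eigenvalue of $\hT_Y$, and $|\det N|\le1$.

Now \eqref{V} gives $I-K=(NN^H)^{-1}$. The eigenvalues of this matrix lie in
$(0,1]$ and their product is at least $1$. Hence $K=0$, which means that $N$ is
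unitary and $\ol{C}B=0$. By \eqref{basic}, $\ol{C}T_W=\ol{C}A=\ol{C}T_Y=NC$ for
every $W\in\dom$. Thus $C\hT_W=\ol{N}NC$, and every $\hT_W$ has an eigenvalue of
modulus $1$. This contradicts $\TT\ne\emptyset$.
\end{proof}

\section{Concluding remarks}\label{sec6}

The four existence statements of Table~\ref{tab} are one statement seen through
two symmetries, the involution $\cJ$ and a change of signs. That statement needs
only the monotonicity of $\cR$ on $\PP$ and the affine upper bound
\eqref{tangent}, both of which come from \eqref{diff}. We have not considered
rates of convergence, or the extremal semidefinite solutions treated in
\cite[Section~3.2]{C}.

\end{document}
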